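# The Price of Fixed Pseudo Targets under Beam Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree models retrieve from a large target set by running beam search on node-wise scores. Their standard pseudo target, which records whether a subtree contains a relevant target, is not calibrated under beam search. We ask how much beam size this costs on a given distribution, and whether another fixed pseudo target would cost less. For random trees of bounded arity we answer both questions up to constant factors. On single-label data with relevance probabilities $\eta_i$ and median $\mu$, the beam size needed to retrieve a target $j$ with $\eta_j>\mu$ is of order
$$R_j=\sum_i\min\left\{1,\frac{(\eta_i-\mu)^2}{(\eta_j-\mu)^2}\right\},$$
with no factor for the height of the tree. Moreover, on every relevance profile, no fixed pseudo target needs a beam of smaller order, even one designed for that profile. The same holds for convex node-wise losses that read only the labels in their own subtree. The upper bound extends to multi-label data with arbitrary dependence. Under a Zipf law, the results locate a transition at exponent $1/2$ between a constant and a polynomial cost.

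## 1. Introduction

Tree-based deep models (TDMs; Zhu et al., 2018) and probabilistic label trees (PLTs; Jasinska et al., 2016) place $M$ targets at the leaves of a tree. Each node is scored by the probability that some target below it is relevant. Beam search then keeps the $k$ best candidates at every level.

Zhuo et al. (2020) showed that this can miss the best targets even when all scores are exact. Their evidence is a toy experiment on a random tree. Their remedy is a pseudo target that depends on the unknown distribution, so in training it has to be rebuilt continually from the model's own predictions.

A wider beam is a simpler remedy, and so is a better pseudo target that remains a fixed function of the labels. Non-calibration tells us nothing about either. It does not say whether the beam must be twice as wide or $\sqrt M$ times as wide, or whether the standard pseudo target is a poor choice among fixed ones.

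We settle both points for random trees. The beam size that a target needs is given by one statistic, which we call its *quadratic rank*. The standard pseudo target attains it, and no fixed pseudo target improves on it by more than a constant factor. The lower bound holds for each relevance profile separately, so it is stronger than a worst-case bound. The ratio of quadratic rank to ordinary rank therefore measures the beam size that can be saved by letting pseudo targets depend on the distribution.

## 2. Related Work

**Tree Models under Beam Search:** Beygelzimer et al. (2009) proved that greedy descent on subtree probabilities is inconsistent. Zhuo et al. (2020) introduced Bayes optimality and calibration under beam search, and Liu et al. (2024) extended the negative result to level-wise softmax losses. The closest quantitative result we know is that of Wu et al. (2025). In one random model of sparse relevance, they prove that the first decoding step keeps at most about half of the relevant branches. Busa-Fekete et al. (2019) bound the cost of threshold search in PLTs through the total relevance mass. None of these works determines the beam size for a general profile or bounds it below for all pseudo targets.

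**Heavy Hitters:** Our upper bound is a relative of the $\ell_2$ guarantee of CountSketch (Charikar et al., 2002), whose analysis also has a transition at Zipf exponent $1/2$. Top-down search on subtree sums appears in Cormode and Muthukrishnan (2005), and centering in Chen and Zhang (2017). We borrow the split into heavy and light coordinates from this literature. Here there are no random signs, no repetitions and no debiasing step, and the scores need not be additive.

**Lower Bounds for Linear Measurements:** The bounds we know use a constructed hard distribution (Bar-Yossef et al., 2004) or Gaussian measurement noise (Davenport and Arias-Castro, 2012). Information arguments cannot give a bound for every profile, because one exact linear measurement can identify an entire permutation of it. We use instead the fact that beam search only compares scores. The main tool is Esseen's (1968) anti-concentration inequality, applied in the spirit of the $O(\sqrt n)$ bound on the average sensitivity of halfspaces (Gotsman and Linial, 1994).

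## 3. Preliminaries

### 3.1 Problem Definition

Let $\mathcal I=\{1,\dots,M\}$. We fix an observation $\mathbf x$ and omit it from the notation. The label vector $\mathbf y\in\{0,1\}^M$ has distribution $p$ and marginals $\eta_i=p(y_i=1)$. The data are *single-label* if at most one $y_i$ equals 1. This is the setting of the original TDM and of hierarchical softmax.

Throughout, $C$ denotes a universal constant whose value may change from line to line. We do not optimize constants.

### 3.2 Tree Models

The tree is complete and $b$-ary, with $M=b^H$ leaves. A bijection $\pi$ maps leaves to targets. The leaves below a node $n$ form $\mathcal L(n)$, and $\mathcal I_n=\pi(\mathcal L(n))$. A *random tree* has a uniformly random $\pi$, and $\Pr$ refers to this randomness.

A scorer assigns a value $g(n)$ to each node, with ties broken by a fixed order of the nodes. The beam $\mathcal B_0$ is the root. At level $h$, the candidates $\tilde{\mathcal B}_h$ are the children of $\mathcal B_{h-1}$, and $\mathcal B_h$ consists of the best $k$ candidates, or all of them if there are fewer. A target is *retrieved* if its leaf lies in $\mathcal B_H$, and *lost* otherwise.

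The standard pseudo target is $z_n=\max_{i\in\mathcal I_n}y_i$. The *standard scorer* is $g(n)=p(z_n=1)$, which TDMs and PLTs are built to estimate. In two *additive cases* it orders nodes as $\sum_{i\in\mathcal I_n}w_i$ does:

- single-label data, with $w_i=\eta_i$;
- independent labels with all $\eta_i<1$, with $w_i=-\log(1-\eta_i)$.

The optimal scorer of Zhuo et al. (2020) is $g^*(n)=\max_{i\in\mathcal I_n}\eta_i$.

## 4. Main Contributions

We first define the quadratic rank and explain why it appears. We then show that it is a sufficient beam size for the standard scorer, and a necessary one for all fixed pseudo targets. Proofs are in the supplementary material.

### 4.1 Understanding the Cost of the Standard Pseudo Target

Two deterministic bounds serve as reference points.

Under $g^*$, a node that beats an ancestor of $j$ contains a target at least as relevant as $j$. Hence any $k\ge|\{i:\eta_i\ge\eta_j\}|$ retrieves $j$.

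Under the standard scorer, such a node satisfies $\sum_{i\in\mathcal I_n}\eta_i\ge\eta_j$. Hence any $k\ge\sum_i\min\{1,\eta_i/\eta_j\}$ retrieves $j$ on every tree.

On a random tree, the mass that all nodes of a level have in common cancels in comparisons. Only its fluctuations matter, which suggests the following quantity.

**Definition 1 (Quadratic Rank).** Let $\mu$ be a median of $w\in\mathbb R^M$, so that at least $M/2$ entries are $\le\mu$ and at least $M/2$ are $\ge\mu$. For $t>0$ put
$$R(t)=\sum_{i\in\mathcal I}\min\left\{1,\frac{(w_i-\mu)^2}{t^2}\right\}.$$
The *quadratic rank* of a target $j$ with $w_j>\mu$ is $R_j=R(w_j-\mu)$.

The quadratic rank lies between the ordinary rank and $M$. The intuition is as follows. At a level with $K$ nodes, the ancestor of $j$ has an advantage of $t=w_j-\mu$, while scores fluctuate on the scale $t\sqrt{R_j/K}$. Pruning is almost blind to $j$ until $K$ reaches $R_j$, so the beam has to be wide enough to postpone pruning until then.

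### 4.2 A Sufficient Beam Size

**Proposition 1 (Upper Bound).** *Run beam search with the standard scorer on a random tree.*

*(a) In either additive case, every $j$ with $w_j>\mu$ satisfies*
$$\Pr(j\text{ is lost})\le CR_j/k .$$

*(b) For an arbitrary distribution $p$, every $j$ with $\eta_j>0$ satisfies*
$$\Pr(j\text{ is lost})\le \frac Ck\left(\sum_i\min\{1,\eta_i^2/\eta_j^2\}+s_j\right),$$
*where $s_j=\mathbb E_p[\sum_iy_i\mid y_j=1]$.*

The bound does not depend on $H$. The proof shows that, once $k\ge CR_j$, the probability of losing $j$ at level $h$ is at most $CR_j/b^h$. Losses are thus governed by the first level at which anything is pruned. Yao and Zhu (2026) observe a similar concentration of losses at the first step for learned identifiers.

The bound also tolerates estimation error. It remains valid if each sum in (a) is perturbed adversarially by at most $(w_j-\mu)/4$, or each score in (b) by at most $\eta_j/4$.

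### 4.3 No Fixed Pseudo Target Does Better

Call a pseudo target or loss *fixed* if it sees an instance only through the vector of labels on the leaves. It may depend on $k$ and on the *profile*, by which we mean the multiset $\{\eta_i\}$. It may not depend on which probability sits at which leaf.

Write $w_\pi$ for the vector $(w_{\pi(a)})_a$ indexed by leaves. We consider two classes of scorers. Their coefficients may depend on anything except $\pi$.

**Definition 2 (Linear and Locally Quasi-Linear Scorers).** A scorer is *linear* if it orders each level as $\langle c_n,w_\pi\rangle+d_n$ does, for some vectors $c_n$ and numbers $d_n$.

A scorer with values in $[-\infty,\infty]$ is *locally quasi-linear* if, for each node $n$ and real $u$, there are a number $\theta$ and a vector $c$ supported on $\mathcal L(n)$ such that $g(n)>u\iff\langle c,w_\pi\rangle>\theta$ for all $\pi$.

The standard scorer is linear in both additive cases. On single-label data, the two classes cover much more.

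**Proposition 2 (Scorers Induced by Fixed Losses).** *Let the data be single-label and $w=\eta$.*

*(a) The mean of any fixed pseudo target is a linear scorer. The pseudo target may depend on labels outside its own subtree.*

*(b) Let $\sum_n\ell_n(\mathbf y_{\mathcal L(n)},g(n))$ be a fixed loss, where $\mathbf y_{\mathcal L(n)}$ lists the labels on $\mathcal L(n)$ and each $\ell_n$ is finite and convex in its second argument. The smallest minimizer of its expectation, allowing $\pm\infty$, is locally quasi-linear.*

Part (a) describes the optimum of cross entropy or squared loss for an arbitrary pseudo target. Part (b) includes hinge and quantile losses, as well as any subsampling or weighting of a node that depends on the labels below it.

**Proposition 3 (Lower Bound).** *Let $w\in\mathbb R^M$ and $w_j>\mu$. Take any linear scorer and $k\ge1$, or any locally quasi-linear scorer and $k\ge2$. On a random tree,*
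$$\Pr(j\text{ is retrieved})\le C\left(\frac{bk}{R_j}\right)^{1/9}.$$

Some dependence on $b$ is unavoidable, since for $b=M$ the ordinary rank suffices. For bounded $b$, Propositions 1 and 3 match.

**Corollary 1 (Instance Optimality).** *In either additive case, the least beam size at which the standard scorer retrieves $j$ with probability at least $1/2$ lies between $R_j/(Cb)$ and $CR_j$.*

*Moreover, let the data be single-label, $\eta_j>\mu$ and $\varepsilon\in(0,1)$. Suppose some scorer from Proposition 2 retrieves $j$ with probability at least $\varepsilon$ at a beam size $k\ge2$. Then the standard scorer retrieves $j$ with probability at least $1-\varepsilon$ at every beam size $k'\ge Cbk/\varepsilon^{10}$.*

Indeed, the hypothesis and Proposition 3 give $R_j\le Cbk/\varepsilon^9$, and Proposition 1 then applies.

Learning the tree cannot remove the lower bound in general. If $\mathbf x$ ranges uniformly over the permutations of a profile, then every tree behaves as a random one, and Proposition 3 holds for all of them.

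Neither restriction in Proposition 2 can simply be dropped.

**Labels outside the subtree.** Suppose $\sum_i\eta_i=1$. For generic $c$, the number $u_\pi=\langle c,\eta_\pi\rangle$ determines $\eta_\pi$. For small $\epsilon>0$ there are increasing bijections $F_n$ of $\mathbb R$ with $F_n(u_\pi)=u_\pi+\epsilon g^*(n)$ for all $\pi$. Give node $n$ the convex loss $\int_0^{g(n)}(F_n^{-1}(u)-c_a)\,du$ when the label is at leaf $a$. Its minimizer is $F_n(u_\pi)$, which orders nodes as $g^*$ does. So unrestricted convex losses can store a lookup table for one profile.

**Several labels.** Suppose the labels are independent, $\eta_j>1/2$, and all other marginals are below $1/2$. The parity of the labels in $\mathcal I_n$ has mean $\frac12-\frac12\prod_{i\in\mathcal I_n}(1-2\eta_i)$. This exceeds $1/2$ exactly at the ancestors of $j$, so $k=1$ suffices whatever $R_j$ is.

## 5. Examples

The following are calculations; we report no experiments.

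### 5.1 Synthetic Profiles

**The toy experiment.** Zhuo et al. (2020) take $b=2$ and independent labels whose marginals are i.i.d. uniform on $[0,1]$. The $w_i$ are then i.i.d. exponential. With probability tending to one, $\max_iw_i\sim\log M$, $\mu=\Theta(1)$ and $\sum_i(w_i-\mu)^2=\Theta(M)$. By Corollary 1, retrieving the best target needs a beam of size $\Theta(M/\log^2M)$.

**A clustered tree can be much worse than a random one.** Take single-label data with $b=2$ and $M\ge16$. Let $\eta_j=t$, give $M/2$ targets probability $t/\sqrt M$, and give the rest probability zero. Then $R_j<2$, so a constant beam size suffices on a random tree.

Now put the $M/2$ light targets in the left half of the tree. At any level with $K<\sqrt M$ nodes, all $K/2$ left nodes beat the ancestor of $j$. So $j$ is lost for every $k\le\sqrt M/4$.

### 5.2 Zipf Profiles

For $m\le k$, Precision@$m$ is the average of $\eta_i$ over the $m$ best-scored leaves of $\mathcal B_H$. Let $P_m^*$ be its Bayes optimal value, which $g^*$ attains with $k=m$.

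**Proposition 4 (Zipf Laws).** *Fix $b$ and $\alpha>0$. Take single-label data with $\eta_i\propto i^{-\alpha}$, and let $m\le M/4$ and $k\ge\max\{m,2\}$. Put*
$$\kappa=\begin{cases}m\,(M/m)^{1-2\alpha},&\alpha<1/2,\\ m\log(M/m),&\alpha=1/2,\\ m,&\alpha>1/2.\end{cases}$$
*On a random tree, the standard scorer has expected Precision@$m$ at least $(1-O_\alpha(\kappa/k))P_m^*$. If $\alpha\le1/2$ and $k=o(\kappa)$ as $M\to\infty$, then every scorer in Proposition 2 has expected Precision@$m$ equal to $o(P_m^*)$.*

For $\alpha>1/2$, a beam of size $O_\alpha(m/\varepsilon)$ therefore reduces the relative regret to $\varepsilon$, however large $M$ is. For $\alpha<1/2$, all these scorers pay a factor polynomial in $M/m$, which $g^*$ avoids.

## 6. Conclusions and Future Work

On a random tree of bounded arity, the standard pseudo target needs a beam of the order of the quadratic rank. On single-label data, no fixed pseudo target needs less, for any profile.

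Three questions remain open. We do not know the true decay of the retrieval probability below the threshold, and the exponent $1/9$ is unlikely to be sharp. Proposition 3 does not cover every fixed subsampling rule that depends on labels outside the subtree. Finally, it would be useful to find the analogue of $R_j$ for trees that are only partly aligned with relevance.

## References

- Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
- Beygelzimer, A., Langford, J., and Ravikumar, P. Error-correcting tournaments. *ALT*, 2009.
- Busa-Fekete, R., et al. On the computational complexity of the probabilistic label tree algorithms. arXiv:1906.00294, 2019.
- Charikar, M., Chen, K., and Farach-Colton, M. Finding frequent items in data streams. *ICALP*, 2002.
- Chen, J. and Zhang, Q. Bias-aware sketches. *PVLDB*, 2017.
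- Cormode, G. and Muthukrishnan, S. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*, 2005.
- Davenport, M. A. and Arias-Castro, E. Compressive binary search. arXiv:1202.0937, 2012.
- Esseen, C.-G. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 1968.
- Freedman, D. A. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- Gotsman, C. and Linial, N. Spectral properties of threshold functions. *Combinatorica*, 1994.
- Jasinska, K., et al. Extreme F-measure maximization using sparse probability estimates. *ICML*, 2016.
- Liu, Z., et al. Learning deep tree-based retriever for efficient recommendation: theory and method. arXiv:2408.11345, 2024.
- Wu, S., et al. Constrained auto-regressive decoding constrains generative retrieval. *SIGIR*, 2025.
- Yao, H. and Zhu, H. Where beam search loses top-ranked items: first-step coverage in generative recommendation. arXiv:2611.01072, 2026.
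- Zhu, H., et al. Learning tree-based deep model for recommender systems. *KDD*, 2018.
- Zhuo, J., Xu, Z., Dai, W., Zhu, H., Li, H., Xu, J., and Gai, K. Learning optimal tree models under beam search. *ICML*, 2020.

# Supplementary Material

## A. Two Classical Inequalities

**Freedman (1975).** Let a finite martingale have increments bounded by $c$ in absolute value, and conditional variances summing to at most $v$. Then for $\lambda>0$, its final value exceeds its initial value by at least $\lambda$ with probability at most $(ev/(c\lambda))^{\lambda/c}$.

**Esseen (1968).** For independent uniform signs $\epsilon_l$, real numbers $u_l$ and $\lambda>0$,
$$\sup_\theta\Pr\Big(\Big|\sum_l\epsilon_lu_l-\theta\Big|\le\lambda\Big)\le C\Big(\sum_l\min\{1,u_l^2/\lambda^2\}\Big)^{-1/2}.$$

## B. Detailed Derivations

### B.1 Proof of Proposition 1

**Lemma 1.** *Let $S$ be a uniform $r$-subset of a set $U$, with $r\le|U|/2$. Let $\phi$ be a set function with $|\phi(V\cup\{i\})-\phi(V)|\le\beta_i\le t/32$ for all $V$ and $i$. Each of the events $\pm(\phi(S)-\mathbb E\phi(S))\ge t/8$ has probability at most*
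$$\left(512e\,\frac r{|U|}\,\frac{\sum_i\beta_i^2}{t^2}\right)^2.$$

*Proof.* Reveal the elements of $S$ one at a time and consider the Doob martingale. At a given step, let $\bar\phi(i)$ be the conditional mean of $\phi(S)$ if the next element is $i$.

Transposing $i$ and $i'$ couples the two completions so that the final sets either agree or differ by exchanging $i$ and $i'$. Hence $|\bar\phi(i)-\bar\phi(i')|\le\beta_i+\beta_{i'}$, and the increments are at most $t/16$.

At least $|U|/2$ elements remain at each step. With $i,i'$ drawn independently from them, the conditional variance is
$$\tfrac12\mathbb E(\bar\phi(i)-\bar\phi(i'))^2\le2\mathbb E\beta_i^2\le\frac4{|U|}\sum_i\beta_i^2.$$
Apply Freedman's inequality with $c=t/16$ and $\lambda=t/8$. ∎

We treat both parts of the proposition together.

- In (a), put $f(S)=\sum_{i\in S}(w_i-\mu)$, $\gamma_i=|w_i-\mu|$ and $s=0$.
- In (b), put $f(S)=p(\exists i\in S:y_i=1)$, $\gamma_i=\eta_i$ and $s=s_j$.

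In both cases $f(\mathcal I_n)$ orders each level as the standard scorer does, and adding $i$ to a set changes $f$ by at most $\gamma_i$. Let $t=\gamma_j$ and $R=\sum_i\min\{1,\gamma_i^2/t^2\}$. We may assume $k\ge2048(R+s)$, since otherwise the claim is trivial.

Call $D=\{i:\gamma_i>t/32\}$ the set of *heavy* targets. It contains $j$, and $|D|\le1024R\le k/2$. Put $\beta_i=\gamma_i$ for $i\notin D$ and $\beta_i=0$ for $i\in D$. Then $\sum_i\beta_i^2\le t^2R$. Both
$$f_0(S)=f(S\setminus D)\qquad\text{and}\qquad f_1(S)=f((S\setminus D)\cup\{j\})$$
satisfy the hypothesis of Lemma 1.

Nothing is pruned at a level with at most $k$ nodes. Fix a level with $K>k$ nodes and put $N=M/K\le M/2$. The targets under a fixed node form a uniform $N$-subset $S$ of $\mathcal I$. The targets that share a node with $j$ form a uniform $(N-1)$-subset $S'$ of $\mathcal I\setminus\{j\}$. Let $\nu=\mathbb Ef_0(S)$.

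**The advantage of $j$.** We have
$$\mathbb Ef_1(S')-\mathbb Ef_0(S')\ge t(1-s/K).$$
In (a) this is an equality. In (b), the left side is the probability that $j$ is relevant and no target in $S'\setminus D$ is. Each other target lies in $S'$ with probability at most $1/K$, so the inequality follows from a union bound.

We can generate $S$ from $S'$ by adding $j$ with probability $N/M$, and otherwise adding a uniform target outside $S'\cup\{j\}$. That target is marginally uniform on $\mathcal I\setminus\{j\}$. Therefore
$$|\nu-\mathbb Ef_0(S')|\le\frac{\sum_i\beta_i}{M-1}\le2t\sqrt{R/M}.$$
Since $M\ge K>2048(R+s)$, the two displays give $\mathbb Ef_1(S')\ge\nu+3t/4$.

**The ancestor of $j$.** The set $S'$ contains a heavy target with probability at most $|D|/K$. By Lemma 1, $f_1(S')\le\nu+5t/8$ with probability at most $(CR/K)^2$. Outside these two events, the ancestor of $j$ has $f$-value above $\nu+5t/8$.

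**Its competitors.** Let $Y$ count the nodes with $f_0(\mathcal I_n)\ge\nu+t/8$. Lemma 1 gives $\mathbb EY\le CR^2/K$, so
$$\Pr(Y\ge k/2)\le\frac{CR^2}{Kk}\le\frac{CR}K.$$
At most $k/2$ nodes contain a heavy target. Hence, if $Y<k/2$, fewer than $k$ nodes have $f$-value at least $\nu+t/8$.

So with probability at least $1-CR/K$, fewer than $k$ nodes of the whole level beat the ancestor of $j$. This remains true if every $f$-value is perturbed by at most $t/4$. If it holds at every level with $K>k$, then $j$ is retrieved. Summing $CR/b^h$ over $b^h>k$ gives $CR/k$. ∎

### B.2 Proof of Proposition 2

Let $e_a$ be the label vector whose only 1 is at leaf $a$. On single-label data, any function $\zeta$ of the labels on the leaves satisfies
$$\mathbb E_p\zeta=\zeta(0)+\sum_a\eta_{\pi(a)}\big(\zeta(e_a)-\zeta(0)\big).$$
This proves (a).

For (b), the expected loss of node $n$ is convex, so its right derivative is nondecreasing and right-continuous. Its smallest minimizer exceeds $u$ exactly when this derivative is negative at $u$. Apply the display with $\zeta$ equal to the right derivative of $\ell_n$ at $u$. The terms with $a\notin\mathcal L(n)$ vanish. ∎

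### B.3 Proof of Proposition 3

We exchange $j$ with a typical target. We show that this reverses few comparisons, and then that it rarely helps the leaf to which $j$ has moved.

#### B.3.1 Stability of One Comparison

Fix targets $i\ne j$ and a number $\Delta>0$ with $|w_i-w_j|\le\Delta$. Let $\pi'$ be obtained from $\pi$ by exchanging $i$ and $j$.

**Lemma 2.** *Suppose $R(\Delta)\ge8$. Let $x_1,x_1',\dots,x_q,x_q'$ be a uniform sequence of distinct targets other than $i$ and $j$, and put*
$$X_q=\sum_{l\le q}\min\{1,(w_{x_l}-w_{x_l'})^2/\Delta^2\}.$$
*Then*
$$\mathbb E\min\{1,X_q^{-1/2}\}\le C\sqrt{\frac M{(q+1)R(\Delta)}}.$$

*Proof.* The case $q=0$ holds because $R(\Delta)\le M$. Let $q\ge1$, and let $\xi$ be the mean of one summand.

For each $x$ with $w_x\neq\mu$, at least $M/2-2\ge M/4$ targets $x'\notin\{i,j\}$ lie weakly on the other side of $\mu$. They satisfy $|w_x-w_{x'}|\ge|w_x-\mu|$. Summing over $x\notin\{i,j\}$ gives
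$$\xi\ge\frac{(R(\Delta)-2)M/4}{M^2}\ge\frac{R(\Delta)}{8M}.$$

The summands lie in $[0,1]$. Dropping the requirement that two pairs be disjoint bounds the mean of the product of two summands by
$$\xi^2\,\frac{(M-2)(M-3)}{(M-4)(M-5)}\le\xi^2(1+C/M).$$
Thus $\operatorname{Var}X_q\le q\xi+Cq^2\xi^2/M\le Cq\xi$. By Chebyshev's inequality, $\Pr(X_q<q\xi/2)\le C/(q\xi)$. The expectation in the lemma is therefore at most
$$\sqrt{2/(q\xi)}+\min\{1,C/(q\xi)\}\le C/\sqrt{q\xi}.\qquad∎$$

**Lemma 3.** *Fix two nodes $n,n'$ of a level with $K$ nodes. Let the scorer be linear, or let it be locally quasi-linear and $K\ge3$. Condition on the nodes of this level that contain $i$ and $j$ under $\pi$. Then $n$ and $n'$ are ordered differently under $\pi$ and $\pi'$ with probability at most $C\sqrt{K/R(\Delta)}$.*

*Proof.* We may assume $R(\Delta)\ge8$. Put $N=M/K$.

**Step 1: reduction to a halfspace.** It suffices to bound the probability that the test $\langle c,w_\pi\rangle>\theta$ changes its outcome when $w_\pi$ is replaced by $w_{\pi'}$, under these conditions:

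- $Z$ is empty or is the leaf set of one node of the level;
- $c$ and $\theta$ are determined by $\pi|_Z$, and $c$ vanishes on $Z$;
- outside $Z$, at least $N$ leaves have $c_a\ge0$ and at least $N$ have $c_a\le0$.

There are finitely many arrangements, so a weak inequality arising from tie-breaking can always be replaced by a strict one.

For a linear scorer, take $Z=\emptyset$, and let $c$ be $c_n-c_{n'}$ minus a median of its entries. Subtracting a constant from all entries only shifts $\theta$.

For a locally quasi-linear scorer, pass between the two pairs of scores in two moves:
$$(g_\pi(n),g_\pi(n'))\to(g_{\pi'}(n),g_\pi(n'))\to(g_{\pi'}(n),g_{\pi'}(n')).$$
In the first move, $g(n)$ is compared with the threshold $g_\pi(n')$. This threshold is determined by $\pi|_Z$ for $Z=\mathcal L(n')$. Definition 2 supplies $c$ and $\theta$, and $c$ vanishes on the $N$ leaves of any third node. The second move is the same with the roles of $n,n'$ and of $\pi,\pi'$ exchanged.

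**Step 2: anti-concentration.** Condition on $\pi|_Z$, and list all leaves by decreasing $|c_a|$, with $Z$ last. Let $A$ and $A'$ be the leaves of $i$ and $j$ under $\pi$. Let $r$ be the minimum of $N$ and their two positions in the list.

Each of $A,A'$ either lies in $Z$, and so has position greater than $N$, or is uniform among the $N$ leaves of its node. Hence
$$\Pr(r\le x\mid\pi|_Z)\le2x/N\qquad(1\le x\le N).\tag{1}$$

Now condition also on $A$ and $A'$, and put $\gamma=\max\{|c_A|,|c_{A'}|\}$. The exchange moves the linear form by at most $2\Delta\gamma$. The outcome can therefore change only if $\gamma>0$ and
$$|\langle c,w_\pi\rangle-\theta|\le2\Delta\gamma.\tag{2}$$

Suppose $\gamma>0$. The first $r-1$ leaves of the list have $|c_a|\ge\gamma$ and lie outside $Z\cup\{A,A'\}$. At least half of them have the same sign. At least $N-2$ leaves outside $Z\cup\{A,A'\}$ have weakly the opposite sign. We can therefore choose
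$$q(r)=\max\{0,\lfloor r/2\rfloor-1\}$$
disjoint pairs $(a_l,a_l')$ outside $Z\cup\{A,A'\}$ with $|c_{a_l}-c_{a_l'}|\ge\gamma$.

The targets on these pairs form a uniform sequence $(x_l,x_l')$ of distinct elements of $U=\mathcal I\setminus(\pi(Z)\cup\{i,j\})$. Condition on the unordered contents of each pair and on all other leaves. The linear form becomes a constant plus $\sum_l\epsilon_lu_l$, with independent uniform signs and $|u_l|\ge\gamma|w_{x_l}-w_{x_l'}|/2$.

By Esseen's inequality, (2) has probability at most $C\min\{1,X_{q(r)}^{-1/2}\}$. Let $\psi_q(U)$ be the mean of $\min\{1,X_q^{-1/2}\}$ when the pairs are drawn from $U$. Given $\pi|_Z$, $A$ and $A'$, the outcome changes with probability at most $C\psi_{q(r)}(U)$.

**Step 3: averaging.** The set $U$ is determined by $\pi|_Z$, and $\psi_{q(x)}(U)$ is nonincreasing in $x$. Summation by parts and (1) give
$$\mathbb E\big[\psi_{q(r)}(U)\,\big|\,\pi|_Z\big]\le\frac2N\sum_{x=1}^N\psi_{q(x)}(U).$$
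Under the conditioning in the lemma, $U$ is a uniform subset of $\mathcal I\setminus\{i,j\}$ of a fixed size. After averaging over $U$, the pairs are therefore distributed as in Lemma 2. Since $q(x)+1\ge x/3$, the probability of a change is at most
$$\frac CN\sum_{x=1}^N\sqrt{\frac M{xR(\Delta)}}\le C\sqrt{\frac K{R(\Delta)}}.\qquad∎$$

#### B.3.2 From Comparisons to Beams

**Choosing the partner of $j$.** Let $t=w_j-\mu$, and let $\tau$ be a median of the numbers $|w_i-\mu|$. Put $J=\{i:|w_i-\mu|\le\tau\}$ and $\Delta=t+\tau$. Then $|J|\ge M/2$, and $|w_i-w_j|\le\Delta$ for all $i\in J$.

If $\tau\le t$, then $R(\Delta)\ge R(2t)\ge R_j/4$. If $\tau>t$, then $R(\Delta)\ge R(2\tau)\ge M/8$. In both cases $R(\Delta)\ge R_j/8$.

Draw $i$ uniformly from $J$, independently of $\pi$, and exchange $i$ and $j$ to obtain $\pi'$. If $i=j$, then $\pi'=\pi$. The bijection $\pi'$ is uniform, so it suffices to bound the probability that $j$ is retrieved under $\pi'$.

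Let $v_l$ be the level-$l$ ancestor of $i$ under $\pi$. It is also the level-$l$ ancestor of $j$ under $\pi'$. For any set $W$ of level-$l$ nodes that is determined by $\pi$,
$$\Pr(v_l\in W\mid\pi)\le2|W|/b^l.\tag{3}$$

Fix $h$ with $b^h\le R_j$, and put $\delta_l=\sqrt{b^l/R_j}\le1$ for $l\le h$. Primes denote beams and candidates under $\pi'$.

Consider a level with $b^l>k$. Let $D_l$ count the pairs of its nodes that $\pi$ and $\pi'$ order differently, and let $E_l$ count those pairs that contain $v_l$. Lemma 3 applies, because $k\ge2$ implies $b^l\ge3$. It gives
$$\mathbb ED_l\le Cb^{2l}\delta_l,\qquad\mathbb EE_l\le Cb^l\delta_l.\tag{4}$$
The second bound uses the conditioning in that lemma.

**The two beams stay close.** Let $d_l=|\mathcal B_l\setminus\mathcal B_l'|$, which is zero if $b^l\le k$. Otherwise, let $\mathcal B''$ be the best $k$ nodes of $\tilde{\mathcal B}_l'$ in the order given by $\pi$.

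The two candidate sets differ by $bd_{l-1}$ exchanges, and one exchange alters at most one of the best $k$. So $|\mathcal B_l\setminus\mathcal B''|\le bd_{l-1}$.

The sets $\mathcal B''\setminus\mathcal B_l'$ and $\mathcal B_l'\setminus\mathcal B''$ have equal size, and every pair with one node in each is counted by $D_l$. Therefore
$$d_l\le bd_{l-1}+\sqrt{D_l}.$$
Divide by $b^l$, and use (4) with Jensen's inequality. Summing a geometric series gives $\mathbb Ed_l\le Cb^l\sqrt{\delta_l}$. Consequently,
$$\mathbb E[bd_{l-1}+E_l]\le Cb^l\sqrt{\delta_l}.\tag{5}$$

**The exchange rarely rescues the leaf.** Suppose $j$ is retrieved under $\pi'$, so that $v_l\in\mathcal B_l'$ for all $l$. By (3), $v_h\in\mathcal B_h$ has probability at most $2k/b^h$. If $v_h\notin\mathcal B_h$, let $l\le h$ be the first level with $v_l\notin\mathcal B_l$. Then $b^l>k$ and $v_l\in\tilde{\mathcal B}_l$.

A node of $\tilde{\mathcal B}_l$ that beats $v_l$ under $\pi$ is of one of three kinds:

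- it is absent from $\tilde{\mathcal B}_l'$, which accounts for at most $bd_{l-1}$ nodes;
- its comparison with $v_l$ is reversed by the exchange, which accounts for at most $E_l$ nodes;
- it lies in $\tilde{\mathcal B}_l'$ and beats $v_l$ under $\pi'$, which accounts for at most $k-1$ nodes.

The position of $v_l$ in $\tilde{\mathcal B}_l$ under $\pi$ therefore lies in the interval $(k,\;k+bd_{l-1}+E_l]$.

By (5) and Markov's inequality, $bd_{l-1}+E_l>b^l\delta_l^{1/4}$ has probability at most $C\delta_l^{1/4}$. The candidates with positions in $(k,\;k+b^l\delta_l^{1/4}]$ form a set determined by $\pi$. By (3), this set contains $v_l$ with probability at most $2\delta_l^{1/4}$. Summing over $l\le h$ yields
$$\Pr(j\text{ is retrieved})\le\frac{2k}{b^h}+C\left(\frac{b^h}{R_j}\right)^{1/8}.\tag{6}$$

The proposition is trivial if $bk>R_j$. Otherwise, take the largest $h$ with $b^h\le(bk)^{8/9}R_j^{1/9}$. Then $b^h\le R_j\le M$, and both terms of (6) are at most $C(bk/R_j)^{1/9}$. ∎

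### B.4 Proof of Proposition 4

Implicit constants in this proof may depend on $\alpha$ and $b$. We have $\mu\le2^{-\alpha}\eta_i$ for $i\le M/4$, and $|\eta_i-\mu|\le2^\alpha\eta_i$ for all $i$. Hence, for $j\le M/4$,
$$R_j\asymp\sum_{i\le M}\min\{1,(j/i)^{2\alpha}\}.\tag{7}$$
For the lower estimate, the summands are nonincreasing, so those with $i\le M/4$ carry a constant fraction of the sum. In particular $R_m\asymp\kappa$.

**Upper bound.** The standard scorer ranks leaves by $\eta$. Every retrieved target among the best $m$ is therefore output. By Proposition 1 and $R_j\le R_m$ for $j\le m$, the expected regret is at most
$$\frac1m\sum_{j\le m}\eta_j\Pr(j\text{ is lost})\le\frac{CR_m}kP_m^*.$$

**Lower bound.** Let $\alpha\le1/2$ and $k=o(\kappa)$. Since $k\ge m$, this forces $m=o(M)$. Fix an integer $\lambda\ge1$, so that eventually $\lambda m\le M/4$.

By (7), $R_j\gtrsim\kappa\min\{1,j/m\}$ for $j\le\lambda m$. Proposition 3 then bounds the expected Precision@$m$ by
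$$\eta_{\lambda m}+\frac1m\sum_{j\le\lambda m}\eta_j\Pr(j\text{ is retrieved})
\le\eta_m\left[\lambda^{-\alpha}+O\!\left(\Big(\frac k\kappa\Big)^{1/9}\frac1m\sum_{j\le\lambda m}\min\{1,j/m\}^{-\alpha-1/9}\right)\right].$$
The normalized sum is $O(\lambda)$, because $\alpha+1/9<1$. Also $\eta_m\le P_m^*$. The ratio of the expected precision to $P_m^*$ thus has limit superior at most $\lambda^{-\alpha}$. Letting $\lambda\to\infty$ completes the proof. ∎
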